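# Sharp Lipschitz Bounds for Normal Koopman Models of Smooth Invertible Systems with a Stable Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent Koopman architecture for predictive control under measurement dropouts includes the state in the latent vector, bounds the Lipschitz constant of the encoder, and drives the latent matrix toward normality. This paper determines how large the Lipschitz constant must be for a stable normal model to have uniform residual ε, with the latent dimension unrestricted. The plant is smooth, has an invertible unforced map, and operates in the basin of an exponentially stable equilibrium. If it has the control-affine preserved structure, which covers unforced plants and linear plants, the least constant has exact order $\varepsilon^{-a}\log^b(1/\varepsilon)$. The integers $a$ and $b$ are read from the Jordan structure and the controllable subspace of the linearization. Latent dimension $O(\log(1/\varepsilon))$ attains this order, and no nonresonance condition is needed. For analytic plants without that structure, the residual cannot approach zero. The optimal constant on shrinking neighborhoods of the equilibrium and the optimal order of the untruncated dropout margins are also obtained. For a sampled linear damped oscillator, 1-Lipschitz features cannot make both the residual and the non-normality vanish when the damping ratio lies strictly between $1/3$ and $3$.

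## 1 Introduction

Koopman-based model predictive control replaces a nonlinear plant by a linear predictor in a latent space. When measurements are lost, the predictor runs in open loop, and the constraints are tightened to cover its error. Liu et al. [1] control this error through three design choices. The latent vector contains the state, the remaining features are 1-Lipschitz, and the latent matrix is penalized for a large spectral radius and for non-normality. The first two choices limit the amplification of noise, and the third suppresses transient growth. Normality penalties are also used in other learned simulators [2].

The existence of linear representations has been studied at length. Smooth contractions have polynomial normal forms [3, 4] and $C^1$ linearizations [5], which extend to the basin of attraction [6]. Koopman eigenfunctions and spectral expansions at stable equilibria are treated in [7, 8], with nonresonance conditions in the smooth and analytic theories. Away from equilibria, eigenfunctions span a dense space of observables [9]. With inputs, Shang et al. [10] showed that exact linear embeddings require a control-affine preserved (CAP) structure, and Heeg and Worthmann [11] obtained a related continuous-time result. However, these works do not determine the conditioning needed to reach a given residual. Approximate diagonalization [12] addresses conditioning, but only for linear changes of coordinates.

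The question arises from the combination of constraints in [1]. Without normality, the Lipschitz bound is free, since the features can be scaled down and the latent matrix conjugated. Without the Lipschitz bound, any diagonalizable latent matrix can be made normal. What remains to be understood is which plants are compatible with both, and how fast the Lipschitz constant must grow for the others.

This paper answers that question for smooth invertible plants on a compact part of the basin of an exponentially stable equilibrium. Its contributions are the following.

- For CAP plants, the least encoder constant at residual ε is shown to have order $\varepsilon^{-a}\log^b(1/\varepsilon)$, with explicit exponents. An unforced Jordan block of size $m$ costs $\log^{m-1}(1/\varepsilon)$, and a controllable one costs $\varepsilon^{-(m-1)}$. The lower bound holds in every latent dimension.
- Matching models are constructed in dimension $O(\log(1/\varepsilon))$. For a CAP plant with a diagonalizable Jacobian, the residual therefore decays exponentially in the dimension at a fixed Lipschitz constant, even at resonances.
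- The eigenvector condition number of the Jacobian is identified as the exact local threshold for CAP plants. Its necessity holds without the CAP structure, and also when normality is enforced only in the limit.

*Notation:* Norms are Euclidean or induced, $\rho(\cdot)$ is the spectral radius, and $\operatorname{Lip}$ is the Lipschitz constant. Real spaces are complexified when eigenvectors are used. Throughout, $\ell\triangleq\log(1/\varepsilon)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the plant, the operating sets and the spectral bound $\beta$. They never depend on the model, its dimension, or ε.

## 2 Problem Formulation

### 2.1 Plant and Admissible Koopman Models

Consider $x_{k+1}=F(x_k,u_k)$ with $F:\mathbb R^n\times\mathbb R^{n_u}\to\mathbb R^n$. Write
$$F_0=F(\cdot,0),\qquad J=\partial_xF(0,0),\qquad E=\partial_uF(0,0),$$
and let $\mathcal V$ be the controllable subspace of $(J,E)$.

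**Assumption 1.** The map $F$ is $C^\infty$ and $F(0,0)=0$. The map $F_0$ is injective with everywhere invertible Jacobian, and $\rho(J)<\beta<1$. The sets $\mathcal X$ and $\mathcal U$ are compact neighborhoods of the origin, and $F_0^k(x)\to0$ for all $x\in\mathcal X$.

The invertibility requirement holds for sampled smooth differential equations. Assumption 1 is in force throughout.

A *model* is a triple $(\Phi,A,B)$ with real matrices $A,B$ and a Lipschitz encoder $\Phi(x)=(x,\psi(x))\in\mathbb R^{n_z}$. Thus $C\Phi(x)=x$ for $C=[I,0]$. Its *encoder constant* and *residual* are
$$K=\operatorname{Lip}\Phi=\sqrt{1+L_\psi^2},\qquad 
\varepsilon_{model}=\sup_{\mathcal X\times\mathcal U}\|\Phi(F(x,u))-A\Phi(x)-Bu\|,$$
where $L_\psi=\operatorname{Lip}\psi$. The model is *admissible* if $A$ is normal and $\rho(A)\le\beta$. These are exactly the models for which the two matrix penalties of [1] vanish. The object of study is
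$$K^*(\varepsilon)\triangleq\inf\{K:\ \text{the model is admissible and }\varepsilon_{model}\le\varepsilon\},$$
where $n_z$ is arbitrary and $\inf\emptyset=\infty$. The choice $L_\psi\le1$ in [1] corresponds to $K\le\sqrt2$.

Let $N$ be the nilpotent part of $J$, and let $m$ be the size of the largest Jordan block. Define
$$a\triangleq\min\{i\ge0:N^{i+1}\mathcal V=\{0\}\},\qquad
b\triangleq\begin{cases}m-1,&a=0,\\ \max\{j\ge0:N^a(\mathcal V\cap\operatorname{ran}N^j)\neq\{0\}\},&a\ge1.\end{cases}\tag{1}$$
The matrix $N$ and the spectral projections of $J$ are polynomials in $J$, so they preserve $\mathcal V$.

### 2.2 Structure Imposed by the Inputs

The following condition is the CAP structure of [10], written without coordinates.

**Assumption 2.** $F(x,u)=Jx+Eu+f(x)$, where $f(x+v)=f(x)$ for all $x\in\mathbb R^n$ and $v\in\mathcal V$.

It holds for every linear plant and for every plant without inputs. The next lemma adapts the necessity argument of [10] to approximate models.

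**Lemma 1.** If $K^*(\varepsilon)<\infty$ for every $\varepsilon>0$, then the identities in Assumption 2 hold for $x,u,v$ near the origin. If $F$ is also real analytic, they hold everywhere.

*Proof.* Let $k\le n+1$. Trajectories with small initial state and small inputs stay in $\mathcal X$ for $k$ steps. An admissible model with residual at most ε has $\|A\|\le1$, and hence
$$\Big\|\Phi(x_k)-\Phi(F_0^k(x_0))-\sum_{j<k}A^{k-1-j}Bu_j\Big\|\le2k\varepsilon.\tag{2}$$
Apply $C$ and let $\varepsilon\to0$. Then $x_k-F_0^k(x_0)$ is a uniform limit of linear functions of the inputs alone, so it is such a function. Differentiating at the origin gives
$$x_k=F_0^k(x_0)+\sum_{j<k}J^{k-1-j}Eu_j.\tag{3}$$
The case $k=1$ gives $F=F_0+Eu$. The cases $k=n$ and $k=n+1$, with $u_n=0$, give $F_0(x+v)=F_0(x)+Jv$ for $x=F_0^n(x_0)$ and small $v\in\mathcal V$. Such $x$ fill a neighborhood of the origin. The last claim follows by analytic continuation. ∎

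### 2.3 Normal Realizations of Observables

Models will be assembled from pieces. Put $\mathcal Y=\mathcal X\cup F(\mathcal X\times\mathcal U)$. A *realization* of a vector function $g$ on $\mathcal Y$ consists of a map $\Psi:\mathcal Y\to\mathbb C^{n_\Psi}$ and complex matrices $A,B,\Lambda$, where $A$ is normal, $\|A\|\le\beta$, and $g=\Lambda\Psi$. Its *size* is $n_\Psi$. Its *cost* and *defect* are, respectively,
$$\|\Lambda\|\operatorname{Lip}\Psi,\qquad\|\Lambda\|\sup_{\mathcal X\times\mathcal U}\|\Psi(F(x,u))-A\Psi(x)-Bu\|.$$

**Lemma 2.**

1) Let $g_1,g_2$ have realizations with costs $K_1,K_2$ and defects $\varepsilon_1,\varepsilon_2$, and let $t>0$. Then $g_1+g_2$ has a realization with cost at most $\sqrt{1+t^{-2}}(K_1+tK_2)$ and defect at most $\sqrt{1+t^{-2}}(\varepsilon_1+t\varepsilon_2)$. Its size is at most the sum of the two sizes.

2) A realization of $g(x)=x$ with cost $K$ and defect ε yields an admissible model with encoder constant at most $K$, residual at most ε, and $n_z=2n_\Psi+n$.

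*Proof.* Rescale every nonzero readout $\Lambda$ to norm one. For 1), use the features $(\Psi_1,t\Psi_2)$, the matrix $A_1\oplus A_2$, and the readout $[\Lambda_1,\Lambda_2/t]$.

For 2), identify $\mathbb C^{n_\Psi}$ with $\mathbb R^{2n_\Psi}$ and take the real part of the readout. Then $A$ is real and normal, and $\|\Lambda\|\le1$. The rows of $[\Lambda,(I-\Lambda\Lambda^T)^{1/2}]$ are orthonormal, so they extend to an orthogonal matrix $O$. Use the encoder $\Phi=O(\Psi,0)$, the latent matrix $O(A\oplus0)O^T$, and the input matrix $O(B;0)$. On $\mathcal Y$, this encoder has the form $(x,\psi(x))$ with $\operatorname{Lip}\psi\le\sqrt{K^2-1}$. Kirszbraun's theorem extends $\psi$ to $\mathbb R^n$ with the same constant. ∎

## 3 Main Results

### 3.1 Realization of the Linear Part

The construction uses saturated backward iterates. They play the role of the classical term $y\log|y|$ that conjugates a $2\times2$ Jordan block to a diagonal matrix. The unitary completion below is a form of Egerváry's finite dilation [13].

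**Lemma 3.** Consider the linear plant $y^+=Jy+Eu$ on any compact state and input sets. For small ε, the identity has a realization with defect $O(\varepsilon)$, cost $O(\varepsilon^{-a}\ell^b)$, and size $O(\ell)$.

*Proof.* By Lemma 2, it suffices to treat one generalized eigenspace $V$, on which $J=\lambda I+N$. In this proof, $\mathcal V$ and $E$ denote their components in $V$. Put $r=|\lambda|$. Choose an integer $M\asymp\ell$ with $r^M\le\varepsilon^{a+2}$, and set $\mu=re^{1/M}$. For small ε, $\mu\le\beta$.

Any two subspaces are coordinate subspaces in a common basis. Hence there is a projection $Q$ of $V$ onto $\mathcal V$ that preserves $N^{b+1}V$. By (1), $N^aQN^{b+1}=0$. The map $R=QJ-JQ=QN-NQ$ therefore satisfies
$$R\mathcal V=\{0\},\qquad RV\subseteq\mathcal V,\qquad N^aRN^b=0.\tag{4}$$

Next choose a basis in which $\mathcal V$ and $\ker N^a$ are coordinate subspaces. Let $\operatorname{sat}:V\to V$ project each coordinate onto a fixed disk centered at zero. Take the disk so large that $\operatorname{sat}$ fixes $Ry$ and $(I-Q)y$ for all $y$ in the state set. This map is bounded and Lipschitz, it preserves $\mathcal V$, and
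$$\|N^a(\operatorname{sat}y-\operatorname{sat}y')\|\lesssim\|N^a(y-y')\|.\tag{5}$$

Define
$$\omega(y)=\sum_{k=1}^MJ^{k-1}\operatorname{sat}(RJ^{-k}y),\qquad w(y)=Qy-\omega(y).$$
The three terms of $y=(I-Q)y+\omega(y)+w(y)$ will be realized separately.

**1) Memory features:** Let $H\in\{I-Q,R\}$, and suppose $HN^\nu=0$. This always holds with $\nu=m$. If $H=0$, the corresponding term vanishes, so assume $\nu\ge1$. Then $\|HJ^k\|\lesssim r^k(1+|k|)^{\nu-1}$ for all $k\in\mathbb Z$. Set
$$W=\Big(\sum_{k\ge0}\mu^{-2k}(HJ^k)^*HJ^k\Big)^{1/2},\qquad \xi_k(y)=\mu^k\operatorname{sat}(HJ^{-k}y),$$
and $\Psi_H(y)=(Wy,\xi_1(y),\dots,\xi_M(y))$. These features are invariant under translation by $\mathcal V$, so the input does not affect them. Moreover,
$$(\operatorname{Lip}\Psi_H)^2\lesssim\sum_{k\ge0}e^{-2k/M}(1+k)^{2\nu-2}+\sum_{k=1}^Mk^{2\nu-2}\lesssim M^{2\nu-1}.\tag{6}$$

Since $\|Wy\|^2=\mu^{-2}\|WJy\|^2+\|Hy\|^2$, the assignment
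$$(Wy,z_1,\dots,z_{M-1},0)\mapsto(\mu^{-1}WJy,Hy,z_1,\dots,z_{M-1})$$
is a well-defined linear isometry on a subspace of $V^{M+1}$. Extend it to a unitary map $U$. On the operating set,
$$\Psi_H(y^+)=(WJy,\mu Hy,\mu\xi_1(y),\dots,\mu\xi_{M-1}(y)),$$
and therefore
$$\|\Psi_H(y^+)-\mu U\Psi_H(y)\|=\mu\|\xi_M(y)\|\lesssim\varepsilon^{a+2}.$$
The matrix $\mu U$ is normal. Any readout whose norm is polynomial in $M$ thus gives defect $O(\varepsilon)$.

**2) The term $(I-Q)y$:** Take $H=I-Q$. The function $p(k)=\lambda^{-k}HJ^ky$ is a polynomial of degree less than $m$. Its $m$-th difference with step $k$ vanishes, so $\|p(0)\|^2\lesssim\sum_{j=1}^m\|p(jk)\|^2$. Summing over $1\le k\le M$ gives
$$M\|Hy\|^2\lesssim\sum_{i=1}^{mM}\|p(i)\|^2\le e^{2m}\|Wy\|^2.$$
Hence $Hy$ is a readout of $Wy$ with norm $O(M^{-1/2})$. By (6), the cost is $O(M^{m-1})$.

**3) The term $\omega$:** Take $H=R$, so that $\omega=\sum_k\mu^{-k}J^{k-1}Q\xi_k$. Since $\|J^kQ\|\lesssim r^k(1+k)^a$, this readout has norm $O(M^{a+1/2})$. The cost is $O(M^{a+\nu})$.

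If $a=0$, then (4) permits $\nu=b$, and the costs in steps 2 and 3 are both $O(\ell^b)$. If $a\ge1$, both are polynomial in $\ell$ and hence $O(\varepsilon^{-a})$.

**4) The term $w$:** This function takes values in $\mathcal V$ and is bounded on the state set, uniformly in $M$. Telescoping gives
$$w(y^+)=Jw(y)+Eu+J^M\operatorname{sat}(RJ^{-M}y).$$
For $0\le i\le a$, the features $\Xi_i=\varepsilon^{-i}N^iw$ therefore obey
$$\Xi_i(y^+)=\lambda\Xi_i(y)+\varepsilon\Xi_{i+1}(y)+\varepsilon^{-i}N^iEu+O(\varepsilon),$$
where $\Xi_{a+1}=0$. Replacing $\Xi_{a+1}$ by $\Xi_0=w$ adds an error $O(\varepsilon)$. The latent matrix becomes $\lambda I$ plus ε times a cyclic shift. It is normal, and its norm is at most $\beta$ for small ε.

Direct summation gives $\operatorname{Lip}w\lesssim M^{a+m}$, so $\operatorname{Lip}\Xi_i\lesssim\varepsilon^{-a}$ for $i<a$. For the last feature,
$$N^aw(y)=N^aQy-\sum_{k=1}^M\lambda^{k-1}N^a\operatorname{sat}(RJ^{-k}y).$$
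By (4), $\|N^aRJ^{-k}\|\lesssim r^{-k}k^{b-1}$ if $b\ge1$, and $N^aR=0$ if $b=0$. Then (5) gives $\operatorname{Lip}(N^aw)\lesssim M^b$. Reading out $\Xi_0$ has cost $O(\varepsilon^{-a}\ell^b)$.

Lemma 2 combines the three realizations, whose total size is $O(M)$. ∎

### 3.2 Realization of the Nonlinear Part

The following normal form theorem is due to Sternberg [3]. The version used here is [4, Theorem 4.3(1′) and Corollary 4.4] with a one-point base.

> Let $\bar F$ be a $C^\infty$ local diffeomorphism of $\mathbb R^d$ fixing $0$. Let the eigenvalues of $D\bar F(0)$ have moduli $1>r_1>\dots>r_s$, with corresponding splitting $y=(y_1,\dots,y_s)$ and blocks $J_j$. Then there is a $C^\infty$ local diffeomorphism $\phi$, with $\phi(0)=0$ and $D\phi(0)=I$, such that $\phi\circ\bar F=P\circ\phi$, where
> $$P_j(y)=J_jy_j+p_j(y_1,\dots,y_{j-1}).$$
> Each $p_j$ is a polynomial, and a monomial of $p_j$ with degree $d_i$ in $y_i$ satisfies $\prod_ir_i^{d_i}=r_j$.

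The map $h$ in the next lemma is a linearization of Hartman's type [5]. The additional fact needed here is that its nonlinear correction can be read from normal dynamics at bounded cost. Writing an orbit as a weighted shift follows Rota's model [14], used here in both time directions.

**Lemma 4.** Under Assumption 2, there is a Lipschitz function $\eta$ on $\mathcal Y$ such that $h(x)=x-\eta(x)$ satisfies
$$h(F(x,u))=Jh(x)+Eu\quad\text{on }\mathcal X\times\mathcal U.\tag{7}$$
For small ε, $\eta$ has a realization with defect at most ε, cost $O(1)$, and size $O(\ell)$. As $\mathcal X$ and $\mathcal U$ shrink to the origin, this cost and $\operatorname{Lip}\eta$ tend to zero, uniformly in ε.

*Proof.* Let $\pi$ be the quotient map onto $\mathbb R^n/\mathcal V\cong\mathbb R^d$. If $d=0$, then $f=0$ and $\eta=0$ suffices. Otherwise $\pi F(x,u)=\bar F(\pi x)$ for a smooth map $\bar F$. Since $F_0(x+v)=F_0(x)+Jv$ and $J\mathcal V=\mathcal V$, the map $\bar F$ is an injective local diffeomorphism. Its basin contains $\pi\mathcal Y$.

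The triangular map $P$ is a polynomial automorphism. The formula $\phi=P^{-k}\circ\phi\circ\bar F^k$ therefore extends $\phi$ to a diffeomorphism of the basin onto an open set.

**1) Estimates on the normal form:** Let $P_{\le j}$ be the map induced on the first $j$ blocks. For any compact $Z$ and any $\gamma>0$, uniformly in $k\ge0$,
$$\|(P^k)_j\|_{C^1(Z)}\lesssim(r_je^\gamma)^k,\qquad\sup_Z\|(DP_{\le j}^k)^{-1}\|\lesssim(e^\gamma/r_j)^k.\tag{8}$$
The first estimate follows by induction on $j$ from the product rule and
$$(P^k)_j(y)=J_j^ky_j+\sum_{i<k}J_j^{k-1-i}p_j(P^i(y)).$$
For the second, orbits from $Z$ converge uniformly to zero, and in a suitable norm $\|(DP_{\le j})^{-1}\|\le e^\gamma/r_j$ near zero.

**2) Two-sided decay:** Near $\mathcal Y$, write $f=\tilde f\circ\phi\circ\pi$ with $\tilde f\in C^\infty(\mathbb R^d,\mathbb R^n)$. Then $\tilde f(0)=0$ and $D\tilde f(0)=0$. Let $Z$ be a closed ball about zero containing $\phi(\pi\mathcal Y)$.

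Choose an integer $t\ge2$ with $r_1^t<r_s$. Split $\tilde f$ into its Taylor monomials of degrees $2,\dots,t-1$ and a remainder with derivative $O(\|y\|^{t-1})$. Assign an index $j$ and a rate $r_*<r_j$ to each term $g$:

- For a monomial, $j$ is the last block it involves, and $r_*=r_1r_j$.
- For the remainder, $j=s$ and $r_*=r_1^t$.

Multiply $g$ by a smooth compactly supported function of $(y_1,\dots,y_j)$ that equals one near the forward orbit of $Z$. Then, on $Z$ and for $k\ge0$,
$$\|D(g\circ P^k)\|\lesssim(r_*e^\gamma)^k,\qquad\|D(g\circ P^{-k})\|\lesssim(e^\gamma/r_j)^k.$$
The first bound follows from (8). For the second, the derivative at $y$ vanishes unless $z=P_{\le j}^{-k}(y_{\le j})$ lies in the compact support of $g$. In that case it equals $Dg(z)(DP_{\le j}^k(z))^{-1}$, and (8) applies again.

Choose $\mu\in(r_*,r_j)$ different from every eigenvalue modulus of $J$. Define
$$g_k=\mu^{-k}g\circ P^k\circ\phi\circ\pi,\qquad k\in\mathbb Z.$$
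Taking $\gamma$ small gives a number $\theta<1$ such that
$$g_k(F(x,u))=\mu g_{k+1}(x),\quad \operatorname{Lip}_{\mathcal Y}g_k\lesssim\theta^{|k|},\quad g_k(0)=0,\quad Dg_k(0)=0.\tag{9}$$

**3) Readout:** Let $\Pi_<$ and $\Pi_>$ be the spectral projections of $J$ for moduli below and above $\mu$. Put
$$\eta_g=\sum_{k\ge1}\mu^{-k}J^{k-1}\Pi_<g_{-k}-\sum_{k\ge0}\mu^kJ^{-k-1}\Pi_>g_k.$$
The matrix coefficients decay exponentially. Telescoping gives $\eta_g(F(x,u))=J\eta_g(x)+g_0(x)$. The finite sum $\eta=\sum_g\eta_g$ therefore satisfies (7).

Use the features $(g_k)_{|k|\le M}$, with $\mu$ times the cyclic shift as the latent matrix. By (9), they realize the truncated series for $\eta_g$ with defect $O(\theta^M)$. Realize the tail by using it as a feature with $A=0$ and $B=0$. Its defect is also $O(\theta^M)$. Take $M\asymp\ell$ and apply Lemma 2.

The cost and $\operatorname{Lip}\eta$ are at most a fixed multiple of $\sum_g\sum_k\operatorname{Lip}_{\mathcal Y}g_k$. Keep the functions $g_k$ fixed and shrink the sets. This sum then tends to zero by (9) and dominated convergence. ∎

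### 3.3 Exact Order of the Encoder Constant

A small residual gives no pointwise control of derivatives. The lower bounds instead average the Jacobian of the encoder against densities transported by the plant.

**Lemma 5.** There is a constant $\Gamma\ge2$ with the following property for all small ε. For any model, admissible or not, with encoder constant $K$ and residual at most ε, there are matrices $T_k=\int D\Phi\,\varphi_k$, $k\ge0$, such that
$$CT_k=I,\qquad\|T_k\|\le K,\qquad\|T_{k+1}J-AT_k\|\le K\Gamma^{k+1}\sqrt\varepsilon.\tag{10}$$
The $\varphi_k$ are smooth probability densities supported within $O(\sqrt\varepsilon)$ of the origin, and $\|\nabla\varphi_k\|_{L^1}\le\Gamma^{k+1}/\sqrt\varepsilon$.

*Proof.* Let $\varphi_0$ be a fixed smooth bump rescaled to radius $\sqrt\varepsilon$, and let $\varphi_{k+1}$ be the pushforward of $\varphi_k$ under $F_0$. Stability gives the support bound. The change of variables formula gives $\|\nabla\varphi_{k+1}\|_{L^1}\lesssim1+\|\nabla\varphi_k\|_{L^1}$, and hence the gradient bound.

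The first two relations in (10) are immediate. For the third, differentiate the locally Lipschitz function $e=\Phi\circ F_0-A\Phi$ and integrate by parts:
$$\int(D\Phi\circ F_0)\,DF_0\,\varphi_k-AT_k=-\int e\,\nabla\varphi_k^T.$$
The first integral equals $T_{k+1}J+O(K\sqrt\varepsilon)$. The right side has norm at most $\varepsilon\|\nabla\varphi_k\|_{L^1}$. Since $K\ge1$, enlarging $\Gamma$ completes the proof. ∎

**Theorem 1.** Under Assumption 1, the following hold for all sufficiently small $\varepsilon>0$.

1) **Lower bound:** $K^*(\varepsilon)\gtrsim\varepsilon^{-a}\log^b(1/\varepsilon)$.

2) **Attainment:** Under Assumption 2, there is an admissible model with residual at most ε, encoder constant $O(\varepsilon^{-a}\log^b(1/\varepsilon))$, and $n_z=O(\log(1/\varepsilon))$.

3) **Residual floor:** If $F$ is real analytic and Assumption 2 fails, then $K^*(\varepsilon)=\infty$.

*Proof.* **1) Lower bound:** By monotonicity, it suffices to treat the case where $K^*(\varepsilon)$ is finite for every $\varepsilon>0$. Fix an admissible model with encoder constant $K$ and residual at most ε.

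Let $q=\lfloor\gamma\ell\rfloor$ and $k_0=mq$, where the constant $\gamma>0$ is so small that
$$(\Gamma\|J^{-1}\|)^{2k_0}\le\varepsilon^{-1/4}.$$
Put $T=T_{k_0}$. Iterating (10) with $\|A\|\le1$ gives
$$\|T_{i+k}J^k-A^kT_i\|\lesssim K\Gamma^{2k_0}\sqrt\varepsilon,\qquad i,k\ge0,\quad i+k\le2k_0.$$

*The logarithmic factor.* Let $v$ be a unit vector in the generalized eigenspace of an eigenvalue $\lambda$. The function $p(k)=T(J/\lambda)^kv$ is a polynomial in $k\in\mathbb Z$ of degree less than $m$. For $0\le k\le k_0$,
$$(A/\lambda)^kp(-k)=T_{k_0+k}v+O(K\varepsilon^{1/4}),\qquad p(k)=(A/\lambda)^kT_{k_0-k}v+O(K\varepsilon^{1/4}).$$
Let $\Pi$ be the spectral projection of $A$ for moduli at least $|\lambda|$. By normality, $\Pi$ is orthogonal. The matrix $A/\lambda$ does not decrease norms on the range of $\Pi$ and does not increase them on its kernel. Hence
$$\|\Pi p(-k)\|\le2K,\qquad\|(I-\Pi)p(k)\|\le2K,\qquad0\le k\le k_0.$$

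Interpolate these two polynomials at $k=0,q,\dots,(m-1)q$. It follows that the coefficient of $k^j$ in $p$ has norm $O(Kq^{-j})$. The $j$-th forward difference of $p$ at zero is $\lambda^{-j}TN^jv$, and it involves only coefficients of degree at least $j$. Summing over the generalized eigenspaces yields
$$\|TN^j\|\lesssim K\ell^{-j},\qquad0\le j<m.\tag{11}$$
Since $CTN^{m-1}=N^{m-1}\ne0$, this gives $K\gtrsim\ell^{m-1}$ and settles the case $a=0$.

*The power of ε.* Let $a\ge1$. For $v\in\mathcal V$, choose inputs $u_0(v),\dots,u_{n-1}(v)$, linear in $v$, with $\sum_jJ^{n-1-j}Eu_j(v)=v$. Define $Sv=\sum_jA^{n-1-j}Bu_j(v)$. By (2) and (3),
$$\|\Phi(x+v)-\Phi(x)-Sv\|\le2n\varepsilon\tag{12}$$
for $x$ and $v\in\mathcal V$ in fixed neighborhoods of zero. Take $x=0$, and use $F_0(v)=Jv$ together with the residual bound at $v$ and at $0$. As operators on $\mathcal V$,
$$CS=I+O(\varepsilon),\qquad AS=SJ+O(\varepsilon).\tag{13}$$

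Let $Q_0$ be the orthogonal projection onto $\mathcal V$. By (12), the function $\Phi(x)-\Phi(x-Q_0x)-SQ_0x$ is $O(\varepsilon)$ near zero. Differentiate it along $\mathcal V$, multiply by $\varphi_{k_0}$, and integrate by parts. This gives
$$\|(T-S)|_{\mathcal V}\|\lesssim\varepsilon^{1/4}.\tag{14}$$

By (1), there is a fixed vector $w\in\mathcal V\cap\operatorname{ran}N^b$ with $N^aw\ne0$. After a spectral projection, $w$ lies in the generalized eigenspace of one eigenvalue $\lambda$. Put $z=Sw$. By (13), $(A-\lambda I)^jz=SN^jw+O(\varepsilon)$ for $j\le a+1$, so
$$\|(A-\lambda I)^az\|\gtrsim1,\qquad\|(A-\lambda I)^{a+1}z\|\lesssim\varepsilon.$$
Hölder's inequality in an orthonormal eigenbasis of $A$ gives
$$\|(A-\lambda I)^az\|^{a+1}\le\|z\|\,\|(A-\lambda I)^{a+1}z\|^a.$$
Thus $\|z\|\gtrsim\varepsilon^{-a}$. On the other hand, (11) and (14) give $\|z\|\lesssim K\ell^{-b}+\varepsilon^{1/4}$. Hence $K\gtrsim\varepsilon^{-a}\ell^b$.

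**2) Attainment:** Write $x=h(x)+\eta(x)$ as in Lemma 4. Apply Lemma 3 on $h(\mathcal X)\times\mathcal U$ and compose its features with $h$. By (7), this realizes $h$ with defect $O(\varepsilon)$, cost $O(\varepsilon^{-a}\ell^b)$, and size $O(\ell)$. Add the realization of $\eta$, apply Lemma 2, and rescale ε by a constant.

**3) Residual floor:** This follows from Lemma 1 and the monotonicity of $K^*$. ∎

**Remark 1.** The lower bound covers every Lipschitz feature map, including the spectrally normalized networks of [1]. Attainment is proved in the class of all Lipschitz feature maps. No claim is made that a particular layerwise normalized network reaches the same constant.

### 3.4 Local Threshold and Dropout Margins

By Theorem 1, a CAP plant has bounded $K^*$ exactly when $J$ is diagonalizable. To locate the bound, define
$$\kappa(J)\triangleq\inf\{\|\Sigma\|\|\Sigma^{-1}\|:\ \Sigma\in GL_n(\mathbb C),\ \Sigma J\Sigma^{-1}\text{ is normal}\},$$
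which is infinite if $J$ is not diagonalizable.

**Theorem 2.** Under Assumption 1, the following hold.

1) **Necessity:** Suppose a sequence of models, of arbitrary dimensions and not necessarily admissible, has encoder constants at most $K$. If $\varepsilon_{model}\to0$ and $\|AA^T-A^TA\|\to0$, then $K\ge\kappa(J)$.

2) **Local sufficiency:** Suppose Assumption 2 holds and $K>\kappa(J)$. If $\mathcal X$ and $\mathcal U$ are small enough, then $K^*(\varepsilon)\le K$ for every $\varepsilon>0$.

*Proof.* **1) Necessity:** The argument builds an inner product by averaging, in the manner of Sz.-Nagy [15]. Let $\varepsilon\to0$ be positive upper bounds for the residuals. Choose integers $M\to\infty$ so slowly that $\Gamma^{M}\sqrt\varepsilon\to0$. With the matrices of Lemma 5, define
$$\mathbf Tv=M^{-1/2}(T_1v,\dots,T_Mv),\qquad\mathbf A(z_1,\dots,z_M)=(Az_M,Az_1,\dots,Az_{M-1}).$$
By (10),
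$$\|\mathbf TJ-\mathbf A\mathbf T\|\le2K\|J\|M^{-1/2}+K\Gamma^{M+1}\sqrt\varepsilon\to0.$$
Also $\|\mathbf A\mathbf A^T-\mathbf A^T\mathbf A\|=\|AA^T-A^TA\|\to0$. Along a subsequence, $\mathbf T^T\mathbf T\to G$ with $I\preceq G\preceq K^2I$.

If $Jv=\lambda v$, then $(\mathbf A-\lambda I)\mathbf Tv\to0$. The vanishing commutator then gives $(\mathbf A-\lambda I)^*\mathbf Tv\to0$. Therefore, for every $w$,
$$\langle G(J-\lambda I)w,v\rangle=\lim\langle\mathbf Tw,(\mathbf A-\lambda I)^*\mathbf Tv\rangle=0.$$
Thus the $G$-orthogonal complement of every eigenvector is $J$-invariant. By induction, $J$ has a $G$-orthonormal eigenbasis. Hence $G^{1/2}JG^{-1/2}$ is normal, and $\kappa(J)\le K$.

**2) Local sufficiency:** Choose $\Sigma$ with $\Sigma J\Sigma^{-1}$ normal and $\kappa'=\|\Sigma\|\|\Sigma^{-1}\|<K$. By (7), the features $\Sigma h$ realize $h$ with zero defect and cost at most $\kappa'(1+\operatorname{Lip}\eta)$. Fix $t$ with $\kappa'\sqrt{1+t^{-2}}<K$. Add the realization of $\eta$ using Lemma 2 with this $t$. By Lemma 4, on small enough sets the total cost is at most $K$, while the defect can be made arbitrarily small. ∎

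These bounds carry over to the constraint tightening of [1]. Suppose the process noise and the sensor noise both have radius $\sigma$. With $K$ in place of the constant $\sqrt2$ used there, the margin for coordinate $j$ after $l\ge1$ missed measurements, before probabilistic truncation, is
$$\Delta_l^{(j)}=K\sigma\|e_j^TCA^l\|+(K\sigma+\varepsilon_{model})\sum_{i=0}^{l-1}\|e_j^TCA^i\|.$$

**Corollary 1.** Under Assumptions 1 and 2, as $\sigma\to0$ and uniformly in $l$ and $j$,
$$\inf_{\text{admissible models}}\Delta_l^{(j)}\asymp\big(\sigma\log^b(1/\sigma)\big)^{1/(a+1)}.$$

*Proof.* The margin lies between $K\sigma+\varepsilon_{model}$ and $(K\sigma+\varepsilon_{model})/(1-\beta)$. Let $\varepsilon_\sigma$ denote the claimed order. Theorem 1 gives $\sigma K^*(\varepsilon_\sigma)\asymp\varepsilon_\sigma$, which proves the upper bound. Every admissible model has either $\varepsilon_{model}>\varepsilon_\sigma$ or $K\ge K^*(\varepsilon_\sigma)$, which proves the lower bound. ∎

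## 4 Analytical Examples

Consider first a Jordan block of size $m$ with eigenvalue $0<\lambda<\beta$ and $Ne_i=e_{i-1}$. If the input enters through $e_c$, then $\mathcal V=\operatorname{span}(e_1,\dots,e_c)$, and
$$K^*(\varepsilon)\asymp\varepsilon^{-(c-1)}\log^{m-c}(1/\varepsilon),\qquad1\le c\le m.$$
Without an input, the order is $\log^{m-1}(1/\varepsilon)$. A linear encoder for the unforced block is also a model of the fully actuated block, with $B=\Phi$ and the same residual. It therefore needs $K\gtrsim\varepsilon^{-(m-1)}$. For $m\ge2$, nonlinear features replace a power by a logarithm, even though the plant is linear.

Next consider the resonant plant
$$x_1^+=\lambda^2x_1+x_2^2+u,\qquad x_2^+=\lambda x_2.$$
Its free response contains the term $k\lambda^{2k-2}x_2^2$, so no finite admissible model is exact. Nevertheless $a=b=0$, and the residual can decay exponentially in $n_z$ at bounded $K$. Since $\kappa(J)=1$, any positive bound on $L_\psi$ allows arbitrarily small residuals on a small enough neighborhood.

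Finally, consider the oscillator $\ddot q+2\zeta\omega_0\dot q+\omega_0^2q=u$ with $\zeta>0$. Its state is $(q,\tau\dot q/\omega_0)$, where $\tau>0$ represents the choice of units. For $\zeta\ne1$, assume that sampling keeps the two eigenvalues distinct.

Choose unit eigenvectors with $\langle v_1,v_2\rangle=\chi\ge0$. Any $\Sigma$ that makes them orthogonal gives $v_1+v_2$ and $v_1-v_2$ images of equal length. Hence $\kappa(J)^2\ge(1+\chi)/(1-\chi)$, and $\Sigma=[v_1,v_2]^{-1}$ gives equality. With $\varrho=4\tau^2/(1+\tau^2)^2\le1$, direct calculation gives
$$\chi^2=1-\varrho(1-\zeta^2)\quad(\zeta<1),\qquad\chi^{-2}=1+\varrho(\zeta^2-1)\quad(\zeta>1).$$
Consequently,
$$\min_{\tau>0}\kappa(J)^2=\frac{1+\zeta}{|1-\zeta|}.$$
At $\zeta=1$, the Jacobian is a controllable Jordan block and $\kappa(J)=\infty$. In that case $K^*(\varepsilon)\asymp1/\varepsilon$, and the best margin in Corollary 1 has order $\sqrt\sigma$, although the plant's own response to noise is $O(\sigma)$.

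By Theorem 2, if $L_\psi\le1$ and $1/3<\zeta<3$, the residual and the commutator cannot both tend to zero, in any latent dimension and for any $\tau$.

The pan axis of the gimbal in [1] has inertia $0.05$, damping $0.5$ and stiffness $3$, so $\zeta\approx0.645$. Its linearization, sampled at 50 Hz, requires $L_\psi>1.9$ for both quantities to vanish. The same bound applies to the full gimbal around a stable rest point, provided the coupling terms are quadratic in the rates, because the pan eigenvectors are then eigenvectors of the full Jacobian. Since [1] penalizes non-normality without forbidding it, accurate models with $L_\psi\le1$ are not excluded by this bound. Their commutators must, however, stay away from zero.

## 5 Conclusion

For smooth invertible CAP plants in the basin of an exponentially stable equilibrium, a stable normal latent matrix requires an encoder constant of exact order $\varepsilon^{-a}\log^b(1/\varepsilon)$ at residual ε. The exponents depend only on the linearization, and logarithmically many features suffice. Resonant nonlinearities cost a bounded factor, unforced Jordan chains cost logarithms, and controllable Jordan chains cost powers. The local threshold $\kappa(J)$ gives a test, available before training, of whether a chosen Lipschitz bound conflicts with a normality penalty.
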